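# The Sharp Dimension of Infimum Gaps under a Set-Valued Bracket Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of the set of initial points at which a Lipschitz control system in $\mathbb R^n$, with compact control set and arbitrary target, has an infimum gap for some continuous cost. Suppose that finitely many of the vector fields are of class $C^{r-2,1}$, $r\ge 2$, and satisfy a bracket condition of step $r$ in which the longest brackets are set-valued. Then this set has Hausdorff dimension at most $n-1/r$. Neither normality nor controllability is assumed. For each $r$ the bound is attained, with $n=r+4$, by a smooth system with a closed fractal target. For all $C^\infty$ bracket-generating systems with $n\geq3$ we obtain the bound $n-1/(n-1)$. These results come from an $L^1$ estimate, with exponent $1/r$, for the oscillation of discontinuous value functions. We also treat problems with a fixed horizon.

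## 1. INTRODUCTION

By the Filippov–Ważewski theorem, every trajectory of a convexified Lipschitz control system is a uniform limit of ordinary trajectories. The approximating trajectories may nevertheless all miss a prescribed target. The infimum of a cost can then drop when one passes to the extended problem, and one speaks of an *infimum gap*.

Warga [20] discovered that gaps force abnormality in the Maximum Principle, and the impulsive counterpart is in [14]. Palladino and Rampazzo [16] proved a general criterion of this kind for *abundant* families of controls, by means of Quasi Differential Quotients (QDQs). Angrisani and Rampazzo [1] developed the calculus of QDQs. They also showed that the set-valued Lie bracket of Lipschitz fields [17], [18] is a QDQ of the commutator of their flows. Higher-order versions of the criterion are given in [13].

These criteria examine one minimizer at a time, and they do not say how often gaps occur. For inequality constraints, monotonicity of the value excludes gaps for almost every threshold (compare [6]), but this does not apply to equality constraints. Nor can one count on abnormality being rare, since Sard's theorem can fail for end-point maps [11].

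In this paper we show that set-valued brackets control the size of the gap phenomenon. Let $G$ be the set of initial points at which a gap occurs for at least one continuous cost. We work in an open set where finitely many fields of the system are of class $C^{r-2,1}$ and satisfy the bracket condition $(H_r)$ of Definition 2.4. For $r=2$ this is the condition of [17] for Lipschitz fields. For every target and every abundant family we prove the following.

* The set $G$ has σ-finite $(n-1/r)$-dimensional Hausdorff measure (Theorem 4.2). The exponent is optimal for each $r$ (Example 6.1).
* The original and the relaxed value of a bounded Lipschitz cost oscillate on balls of radius $\varepsilon$ by $O(\varepsilon^{1/r})$ in $L^1_{loc}$. For bounded durations, controls with $N$ arcs that hit the target exactly achieve the relaxed value up to $O(N^{-1/r})$ in $L^1_{loc}$ (Theorem 4.2).
* If the system is $C^\infty$ and bracket generating, of any step, and $n\geq 3$, then $\dim G\le n-\frac1{n-1}$ (Corollary 4.4). For $n\ge6$ the value $n-\frac1{n-4}$ occurs. Without a bracket condition $\dim G$ can equal $n$ (Example 6.2).
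* If one coordinate is time, almost every time slice of $G$ has codimension at least $1/r$ in the slice. If the fields also span a finite-dimensional space, then locally every slice has positive codimension (Theorem 5.1).

To our knowledge, no bound on the dimension of the gap set has been published. The closest results concern boundaries of attainable sets. They include perimeter estimates for nondegenerate systems [5], conditions for negligibility in the case of one vector field [4], and the study of monotone sets in Carnot groups [3], whose Euclidean perimeter can be infinite. Hölder regularity of value functions is proved in [8] for linear systems with unbounded controls. Our value functions are in general discontinuous.

The proof rests on a quantitative, nonsmooth form of Krener's accessibility theorem [10]. We construct *one* forward control of duration at most $\delta$, whose perturbations cover a ball of radius $c\delta^r$ around its end-point, for *all* nearby initial points. Its flow almost preserves volume, and this yields the estimate. Commutators of flows, as used in [1], [7], [17], are not available, since they require negative times.

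The construction is a quantitative relative of Sontag's universal nonsingular controls [19]. The norms we use are those of Nagel, Stein and Wainger [15]. The treatment of abundant families follows the fixed-point idea behind the non-punctured open mapping theorem of [16], [1].

Section 2 contains the definitions and two approximation facts. Section 3 proves the open mapping theorem, and Section 4 the main estimates. Section 5 deals with a fixed horizon, and Section 6 with the examples.

## 2. DEFINITIONS AND BASIC PROPERTIES

We write $B_\rho$ for the open ball of radius $\rho$ centered at $0$, $|A|$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure, and $\dim$ for Hausdorff dimension.

### 2.1. Processes and gaps

Let $U$ be a compact metric space. Let $f:\mathbb R^n\times U\to\mathbb R^n$ and $\ell:\mathbb R^n\times U\to\mathbb R$ be bounded, continuous, and Lipschitz in $x$ uniformly in $u$. Put $f_u:=f(\cdot,u)$ and $F:=(f,\ell,1)$. The *target* is any set $S\subseteq\mathbb R^n$.

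**Definition 2.1.** A *control* is a pair $(T,\sigma)$, where $T\ge0$ is its *duration* and $\sigma$ is a measurable map from $[0,T]$ into the probability measures on $U$. It is *ordinary* if its values are Dirac masses. Its *process from $x$* is the map $\pi:[0,\infty)\to\mathbb R^{n+2}$ given by
$$\pi(s)=(x,0,0)+\int_0^{\min\{s,T\}}\!\!\int_U F(y(s'),u)\,\sigma_{s'}(du)\,ds',$$
where $y$ denotes the first $n$ components of $\pi$. The process is *feasible* if its *end-point* $y(T)$ lies in $S$.

Thus a process records the state, the running cost and the elapsed time. Processes are compared in the supremum norm $\|\cdot\|$. They form a separable space, by Ascoli's theorem.

A *word* is a finite sequence in $U$. A word of length $m$ and a vector of durations $\mathbf t\in(0,\infty)^m$ determine a piecewise constant control with $m$ *arcs*. The next notion is a version of the one in [9], [16], [1].

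**Definition 2.2.** A family $\mathcal E$ of controls is *abundant* if it contains the control of duration $0$ and has the following property. For every $x$, every word of length $m$, every compact $\mathcal T\subset(0,\infty)^m$ and every $\eta>0$, there is a map $e:\mathcal T\to\mathcal E$ such that:

* the process of $e(\mathbf t)$ from $x$ is within $\eta$ of the process of the word with durations $\mathbf t$;
* its end-point depends continuously on $\mathbf t$.

The ordinary controls are abundant. So are the piecewise constant controls with values in a dense subset of $U$. This covers the strict-sense controls of an impulsive extension in its space-time form [14]. If $U$ is a convex subset of a Euclidean space, mollification shows that the smooth controls are abundant.

We fix an abundant family $\mathcal E$ and call its processes *$\mathcal E$-processes*.

**Definition 2.3.** A feasible process from $x$ is *isolated* if it is not a limit of feasible $\mathcal E$-processes from $x$. The *gap set* $G$ is the set of points from which there is an isolated process.

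So $x\notin G$ if and only if every continuous function $J$ of the process has the same infimum over the feasible $\mathcal E$-processes from $x$ as over all feasible processes from $x$. For the "if" part, take for $J$ the distance from a given feasible process.

### 2.2. Set-valued brackets

Let $[X,Y]=DY\cdot X-DX\cdot Y$. For Lipschitz $X,Y$, the bracket $[X,Y]_{set}(x)$ of [17] is the convex hull of all limits of $[X,Y](x_k)$, where $x_k\to x$ through common points of differentiability. It is a nonempty compact convex set.

Let $r\ge2$, and let $X_1,\dots,X_q$ be fields of class $C^{r-2,1}$. For a multi-index $I$ with entries in $\{1,\dots,q\}$, of length $|I|$, define recursively $X_{iI}:=[X_i,X_I]$. If $|I|<r$, then $X_I$ is Lipschitz, and we put $X^{set}_I(x):=\{X_I(x)\}$. If $|I|=r-1$, we put $X^{set}_{iI}(x):=[X_i,X_I]_{set}(x)$.

**Definition 2.4.** Condition $(H_r)$ holds at $x_0$ if there are fields $X_i=f_{u_i}$, $i=1,\dots,q$, of class $C^{r-2,1}$ near $x_0$, such that every choice of vectors $b_I\in X_I^{set}(x_0)$, $|I|\le r$, spans $\mathbb R^n$.

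For smooth fields this is the usual rank condition with brackets of length at most $r$.

### 2.3. Basic properties

**Proposition 2.5** (Chattering). *For each $T_0$ there is $C$ with the following property. If $\pi$ is a process of duration $T\le T_0$ and $k\ge1$, then some piecewise constant control with at most $(n+2)k$ arcs has a process $\tilde\pi$ with the same end-point as $\pi$ and with $\|\tilde\pi-\pi\|\le C/k$.*

The initial points of the two processes may differ.

*Proof.* Divide $[0,T]$ into intervals $[s_j,s_{j+1}]$ of length $h=T/k$. By Carathéodory's theorem, the mean of $\int F(y(s_{j+1}),u)\,\sigma_s(du)$ over such an interval is a convex combination of at most $n+2$ values $F(y(s_{j+1}),u)$. Use these values of $u$ for the corresponding fractions of the interval, and solve the state equation backward from $y(T)$. The state errors $e_j$ at the nodes satisfy $e_k=0$ and $e_j\le(1+Ch)e_{j+1}+Ch^2$. Hence the state error is $O(h)$, and so is the error in the running cost. ∎

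Let $X_i^\mu:=X_i*\varphi_\mu$ be standard mollifications. We denote by $X_I^\mu$ the brackets *of the mollified fields*.

**Proposition 2.6.** *Assume $(H_r)$ at $x_0$. There are $\rho>0$, $M\geq1$ and $c_0\in(0,1]$ such that, on $\mathcal O:=x_0+B_{4\rho}$ and for small $\mu$:*

1. *$|DX_i^\mu|\le M$ and $|X_I^\mu|\le M$ for $|I|\le r$. Moreover, $X_I^\mu\to X_I$ uniformly for $|I|<r$.*
2. *If $b_I\in\overline{\rm co}\,X_I^\mu(\mathcal O)$ for all $|I|\le r$, then $\max_I|p\cdot b_I|\ge c_0|p|$ for every covector $p$.*

*Proof.* A bracket of length less than $r$ involves only derivatives of order at most $r-2$, which gives the uniform convergence.

A bracket of length $r$ is defined almost everywhere. It is a sum of products of derivatives of the $X_i$, and in each product one factor is bounded while the others are Lipschitz. For bounded $a$ and Lipschitz $b$ one has $(a*\varphi_\mu)(b*\varphi_\mu)-(ab)*\varphi_\mu=O(\mu)$. Hence $X_I^\mu=X_I*\varphi_\mu+O(\mu)$, and (1) follows.

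It also follows that $X_I^\mu(\mathcal O)$ lies in any prescribed convex neighborhood of $X_I^{set}(x_0)$, once $\rho$ and $\mu$ are small. By $(H_r)$ and compactness, $\max_I|p\cdot b_I|$ has a positive minimum over $|p|=1$ and $b_I\in X^{set}_I(x_0)$. This gives (2). ∎

## 3. OPEN MAPPING FOR FORWARD MULTI-FLOWS

In this section $(H_r)$ holds at $x_0$, and $\rho,M,c_0,\mathcal O$ are as in Proposition 2.6.

### 3.1. Norms adapted to a time scale

For $0<\delta\le1$, $x\in\mathcal O$ and a covector $p$, set
$$N_\delta(x,p):=\max\Big\{\delta^r|p|,\ \max_{|I|<r}\delta^{|I|}|p\cdot X_I(x)|\Big\}.$$
Let $|\cdot|_{\delta,x}$ be the dual norm on vectors, and let $d_\delta$ be the associated length distance on $\mathcal O$. Directly from the definition,
$$\frac{|x-y|}{M\delta}\le d_\delta(x,y)\le\frac{|x-y|}{\delta^r},\qquad d_{\Lambda\delta}\le \frac{d_\delta}{\Lambda}\quad(1\le\Lambda\le1/\delta).\tag{1}$$

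The mollified fields define norms $N_\delta^\mu$ in the same way. For fixed $\delta$, the ratio $N^\mu_\delta/N_\delta$ tends uniformly to $1$ as $\mu\to0$.

We take $\delta$ so small that all curves considered below stay in $\mathcal O$. This is possible because they remain within $O(\delta)$ of $x_0+B_{2\rho}$.

### 3.2. A universal word

Define words in the fields $X_i$ as follows. The word $\mathcal W_0$ is empty, and
$$\mathcal W_k:=\mathcal W_{k-1}\,X_1\,\mathcal W_{k-1}\,X_2\cdots\mathcal W_{k-1}\,X_q\,\mathcal W_{k-1},\qquad k=1,\dots,r .$$
The $q$ letters displayed here have *level* $k$.

Put $\eta:=c_0e^{-M}/4$ and $\tau_r:=1/(4q)$. Choose $\tau_{r-1},\dots,\tau_1>0$, in this order, so small that
$$4qM\tau_k\prod_{j=k+1}^r\frac4{\tau_j}\le\frac\eta r,\qquad k<r.\tag{2}$$
In particular $\tau_k\le\tau_{k+1}/(16q)$.

Let $\bar{\mathbf t}$ assign the number $\tau_k$ to every letter of level $k$ in $\mathcal W_r$. Let $\mathcal T$ be the closed Euclidean ball of radius $\tau_1/2$ about $\bar{\mathbf t}$.

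For $\mathbf t\in\mathcal T$, let $E_\delta(x,\mathbf t)$ be the end-point of the word $\mathcal W_r$ with durations $\delta\mathbf t$, starting from $x$. An arc of level $k$ lasts between $\tau_k\delta/2$ and $2\tau_k\delta$. By induction, each copy of $\mathcal W_k$ lasts at most $4q\tau_k\delta$, so the whole word lasts at most $\delta$. Finally, set
$$\Psi_\delta(x):=E_\delta(x,\bar{\mathbf t}).$$
By Gronwall's inequality, $\Psi_\delta$ is a $(1+C\delta)$-bi-Lipschitz homeomorphism of $\mathbb R^n$, and $|\Psi_\delta(x)-x|\le C\delta$.

**Proposition 3.1.** *There is $C_1$ such that, for small $\delta$ and $\mu$, for $x\in x_0+B_{2\rho}$ and $\mathbf t\in\mathcal T$, the mollified end-point map $E:=E^\mu_\delta(x,\cdot)$ satisfies*
$$N_\delta^\mu(E(\mathbf t),p)\le C_1\,|p\cdot DE(\mathbf t)|\qquad\text{for every covector }p.\tag{3}$$

*Proof.* We drop the superscript $\mu$. Let $y(s)$ be the trajectory, and let $p(s)$ be the solution of the adjoint equation with final value $p$. Define
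$$h_I(s):=\delta^{|I|}p(s)\cdot X_I(y(s)),\qquad \mathcal N(s):=N_\delta(y(s),p(s)),\qquad m:=\max_s\mathcal N(s).$$
On an arc of $X_i$ we have
$$\dot p=-p\cdot DX_i,\qquad \dot h_I=\delta^{-1}h_{iI}.\tag{4}$$
Moreover $|h_I|\le M\mathcal N$ for $|I|\le r$. Hence $|\dot{\mathcal N}|\le M\mathcal N/\delta$ almost everywhere, and
$$m\le e^M\mathcal N(0).\tag{5}$$

If the $j$-th arc belongs to $X_i$, then $p\cdot\partial_jE(\mathbf t)$ is the value of $h_i$ at the end of that arc. These values are therefore bounded by $\kappa:=|p\cdot DE(\mathbf t)|$. Define
$$a_1:=\kappa+4qM\tau_1m,\qquad a_k:=\frac{4a_{k-1}}{\tau_k}+4qM\tau_km\quad(1<k<r),\qquad a_r:=\frac{4a_{r-1}}{\tau_r}.$$
By (2),
$$a_1\le\dots\le a_r\le A_0\kappa+\eta m,\qquad A_0:=\prod_{j=2}^r\frac4{\tau_j}.$$

*We claim that, for $|I|=k<r$, one has $|h_I|\le a_k$ on every copy of $\mathcal W_k$.*

By (4), $h_I$ oscillates by at most $4qM\tau_km$ on such a copy. This proves the claim for $k=1$, because $\mathcal W_1$ contains an arc of each $X_i$.

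Assume the claim for $k-1$, and let $|I|=k-1$. An arc of $X_i$ of level $k$ lies between two copies of $\mathcal W_{k-1}$. So $|h_I|\le a_{k-1}$ at both of its ends. By (4),
$$\big|\text{mean of }h_{iI}\text{ over this arc}\big|\le 4a_{k-1}/\tau_k.\tag{6}$$
For $k<r$, adding the bound on the oscillation proves the claim. Note that (6) also holds for $k=r$.

The initial time belongs to a copy of every $\mathcal W_k$, $k\ge1$. Thus $|h_I(0)|\le a_r$ for all $|I|<r$. For these $I$, put $b_I:=X_I(y(0))$, so that $\delta^r|p(0)\cdot b_I|\le a_r$.

For $|I|=r-1$, let $b_{iI}$ be the mean of $X_{iI}(y(s))$ over the arc of $X_i$ of level $r$. Since $\delta^r|p(s)-p(0)|\le M\delta m$, inequality (6) gives
$$\delta^r|p(0)\cdot b_{iI}|\le a_r+M^2\delta m .$$
Proposition 2.6(2) now yields $c_0\delta^r|p(0)|\le a_r+M^2\delta m$. Therefore, if $\delta\le\eta/M^2$,
$$c_0\,\mathcal N(0)\le A_0\kappa+2\eta m.$$
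By (5) and the choice of $\eta$, we get $m\le e^MA_0\kappa/c_0+m/2$. This proves (3). ∎

### 3.3. Open mapping

**Theorem 3.2.** *There are $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $x\in x_0+B_{2\rho}$ and $d_\delta(\Psi_\delta(x),y)<c$. Then there is a continuous map $\mathbf t:y+\bar B_{c\delta^r}\to\mathcal T$ such that*
$$|E_\delta(x,\mathbf t(z))-z|\le c\delta^r/4\qquad\text{for all }z\in y+\bar B_{c\delta^r}.$$

*Proof.* Fix $\delta$ and $x$, and let $E=E^\mu_\delta(x,\cdot)$. By (3), $DE$ is onto. Its right inverse $R:=DE^{T}(DE\,DE^{T})^{-1}$ is smooth in $\mathbf t$.

Given a vector $\xi$, write $R\xi=(p\cdot DE)^T$. Then
$$|R\xi|^2=p\cdot\xi\le C_1|R\xi|\,|\xi|^\mu_{\delta,E(\mathbf t)},\qquad\text{so}\qquad|R\xi|\le C_1|\xi|^\mu_{\delta,E(\mathbf t)} .$$

Put $c:=\tau_1/(8C_1)$. For $z\in y+\bar B_{c\delta^r}$, consider the path $\gamma_z$ made of three pieces:

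* the segment from $E(\bar{\mathbf t})$ to $\Psi_\delta(x)$;
* a fixed piecewise $C^1$ path from $\Psi_\delta(x)$ to $y$, of $d_\delta$-length less than $c$;
* the segment from $y$ to $z$.

For small $\mu$, its length in the mollified norm is less than $3c$, for all $z$. Solve $\dot{\mathbf t}=R(\mathbf t)\dot\gamma_z$ starting from $\bar{\mathbf t}$. Along the solution one has $E(\mathbf t)=\gamma_z$, and $|\mathbf t-\bar{\mathbf t}|\le3cC_1<\tau_1/2$. So the solution exists up to the end of the path.

Its final value $\mathbf t(z)$ is continuous in $z$ and satisfies $E(\mathbf t(z))=z$. It remains to take $\mu$ so small that $|E-E_\delta(x,\cdot)|\le c\delta^r/4$ on $\mathcal T$. ∎

## 4. THE SIZE OF THE GAP SET

We first show that a short initial maneuver turns any feasible process into a feasible $\mathcal E$-process.

**Proposition 4.1.** *Let $\delta,x,y$ be as in Theorem 3.2, and let $\pi$ be a feasible process from $y$. Then there is a feasible $\mathcal E$-process $\pi'$ from $x$ with $\|\pi'-\pi\|\le C\delta$. The constant $C$ does not depend on $\pi$, $S$ or $\mathcal E$.*

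*If $\pi$ has duration at most $T_0$, the same holds with a piecewise constant control having at most $C(T_0)\delta^{-r}$ arcs.*

*Proof.* Put $\epsilon:=c\delta^r$. Proposition 2.5 gives a piecewise constant control $w$ and a process $\tilde\pi$ of $w$, with the same end-point as $\pi$ and with $\|\tilde\pi-\pi\|\le\epsilon/4$. Let $\tilde y$ be the initial point of $\tilde\pi$. Let $\Theta$ be the flow map of $w$, which is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Then $\Theta(\tilde y)\in S$.

For $z\in y+\bar B_\epsilon$, start from $x$, follow $\mathcal W_r$ with durations $\delta\mathbf t(z)$, and then follow $w$. Call this process $\pi_z$. Its end-point is $\Theta(E_\delta(x,\mathbf t(z)))$.

By abundance, for any $\eta'>0$ there are $\mathcal E$-processes $\pi_z'$ from $x$, with $\|\pi'_z-\pi_z\|\le\eta'$, whose end-points depend continuously on $z$. Write these end-points as $\Theta(\chi(z))$. If $\eta'$ is small, then $|\chi(z)-z|\le\epsilon/2$.

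The map $z\mapsto\tilde y+z-\chi(z)$ therefore sends $y+\bar B_\epsilon$ into itself. By Brouwer's theorem, $\chi(z)=\tilde y$ for some $z$. For this $z$ the process $\pi':=\pi'_z$ is feasible.

Moreover, $|E_\delta(x,\mathbf t(z))-\tilde y|\le{\rm Lip}(\Theta^{-1})\,\eta'$. So, up to an error that vanishes with $\eta'$, the process $\pi_z$ consists of an initial piece of duration at most $\delta$ followed by $\tilde\pi$. The last two components of $\tilde\pi$ are translated by $O(\delta)$. All processes have a common Lipschitz constant, and hence $\|\pi'-\pi\|\le C\delta$.

For the last assertion, take $\pi_z'=\pi_z$ and count the arcs by Proposition 2.5. ∎

Let $J$ be a $1$-Lipschitz function on the space of processes, with values in $[0,1]$. With the convention $\inf\emptyset=1$, let

* $\underline V(x)$ be the infimum of $J$ over all feasible processes from $x$;
* $V(x)$ be its infimum over the feasible $\mathcal E$-processes from $x$;
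* $V_N(x)$ be its infimum over the feasible processes from $x$ of piecewise constant controls with at most $N$ arcs.

**Theorem 4.2.** *Let $r\ge2$, and let $(H_r)$ hold at every point of an open set $\Omega\subseteq\mathbb R^n$. Let the target $S$ and the abundant family $\mathcal E$ be arbitrary.*

*(i) For each compact $K\subset\Omega$ there is $C$, independent of $S$, $\mathcal E$ and $J$, such that*
$$\int_K\Big(\sup_{x+B_\varepsilon}V-\inf_{x+B_\varepsilon}\underline V\Big)\,dx\le C\varepsilon^{1/r}\qquad\text{for all }\varepsilon>0.\tag{7}$$

*(ii) The set $G\cap\Omega$ has σ-finite $\mathcal H^{n-1/r}$ measure. In particular,*
$$\dim(G\cap\Omega)\le n-\frac1r .$$

*(iii) Suppose that $J=1$ on all processes of duration at least $T_0$. Then (7) holds with $V_N$ in place of $V$ whenever $N\ge C'/\varepsilon$. Hence the upper integral of $V_N-\underline V$ over $K$ is at most $C'N^{-1/r}$. Here $C'$ depends only on the system, $K$ and $T_0$.*

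*Proof.* (i) It suffices to treat small $\varepsilon$, with $K$ replaced by a ball $D=x_0+B_\rho$ as in Section 3. Define $\delta$ by $\varepsilon=c\delta^r/4$, and put
$$V^+(x):=\sup_{x+B_\varepsilon}V,\qquad V^-(x):=\inf_{x+B_\varepsilon}\underline V.$$
These functions are semicontinuous and take values in $[0,1]$.

Let $x\in D$, $|x'-x|<\varepsilon$ and $|y-\Psi_\delta(x)|<\varepsilon$. Then $|y-\Psi_\delta(x')|<3\varepsilon$, so $d_\delta(\Psi_\delta(x'),y)<c$ by (1). Proposition 4.1 gives $V(x')\le\underline V(y)+C\delta$. Since $x'$ and $y$ are arbitrary,
$$V^+(x)\le V^-(\Psi_\delta(x))+C\delta\qquad\text{for all }x\in D.\tag{8}$$

The same map $\Psi_\delta$ serves for all $x$, so we can change variables. It is $(1+C\delta)$-bi-Lipschitz and moves points by at most $C\delta$. Therefore
$$\int_DV^-\circ\Psi_\delta\le(1+C\delta)\int_{\Psi_\delta(D)}V^-\le\int_DV^-+C\delta,$$
where $C$ changes from one occurrence to the next. Integrating (8) proves (7).

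(ii) Let $(\pi_j)$ be a dense sequence of processes. Let $V^j$ and $\underline V^j$ be the value functions of the cost $J_j:=\min\{1,\|\cdot-\pi_j\|\}$.

If $x\in G$, then for some $k\geq3$ there is a feasible process $\pi$ from $x$ at distance at least $3/k$ from all feasible $\mathcal E$-processes from $x$. Choose $j$ with $\|\pi_j-\pi\|<1/k$. Then $x$ belongs to
$$G_{jk}:=\{V^j-\underline V^j\ge1/k\}.$$

The integrand in (7) is nonnegative, and it is at least $1/k$ on $G_{jk}+B_\varepsilon$. Hence, for compact $K\subset\Omega$ and small $\varepsilon$,
$$|(G_{jk}\cap K)+B_\varepsilon|\le Ck\,\varepsilon^{1/r}.$$
So $G_{jk}\cap K$ is covered by $O(\varepsilon^{1/r-n})$ balls of radius $2\varepsilon$. Its $\mathcal H^{n-1/r}$ measure is therefore finite.

(iii) Only processes of duration less than $T_0$ matter. By the last assertion of Proposition 4.1, inequality (8) holds for $V_N$ as soon as $N\ge C(T_0)\delta^{-r}$. The rest of the proof of (i) is unchanged. ∎

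The truncated minimum time $J=\min\{T/T_0,1\}$, with $T_0\geq1$, is an admissible cost. So the truncated minimum time function to any target has an $L^1$ modulus of continuity of order $\varepsilon^{1/r}$, even where it is discontinuous.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, let $A\subseteq\mathbb R^n$ be a set that no trajectory of a piecewise constant control can leave. An example is the set attainable, in arbitrary time, from any given set. Then*
$$|K\cap(\partial A+B_\varepsilon)|\le C\varepsilon^{1/r},$$
*with $C$ independent of $A$.*

*Proof.* Take $S=\mathbb R^n\setminus A$, $J=0$, and the family of piecewise constant controls. Then $V$ is the indicator function of $A$. The integrand in (7) equals $1$ on $\partial A+B_\varepsilon$. ∎

For smooth systems there is a bound that does not involve the step.

**Corollary 4.4.** *Let $n\ge3$. Suppose that the fields $f_u$ are of class $C^\infty$ in $\Omega$, and that the Lie algebra they generate spans $\mathbb R^n$ at each point of $\Omega$. Then, for every target and every abundant family,*
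$$\dim(G\cap\Omega)\le n-\frac1{n-1}.$$

*Proof.* Working locally, we may assume that finitely many fields $X_1,\dots,X_q$ are bracket generating. Consider the countably many minors of the matrices whose columns are brackets $X_I$.

Let $Z$ be the set of points at which one of these minors vanishes, but not to infinite order. At such a point, some derivative of the minor vanishes and has nonzero gradient. So $Z$ lies in countably many hypersurfaces. By Theorem 4.2, it suffices to show that the open set where $(H_{n-1})$ holds contains $\Omega\setminus Z$.

Fix $x\notin Z$ and let $\Delta^k:={\rm span}\{X_I(x):|I|\le k\}$. Choose brackets $Y_1,\dots,Y_j$ of length at most $k$ that form a basis of $\Delta^k$ at $x$. Let $\mathcal M$ be the module of germs $\sum_l c_lY_l+Y$, with the $c_l$ smooth and $Y$ vanishing to infinite order at $x$.

Because $x\notin Z$, every bracket whose value at $x$ lies in $\Delta^k$ belongs to $\mathcal M$. In particular, $X_i\in\mathcal M$ for all $i$.

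Suppose that $\Delta^{k+1}=\Delta^k$, or that $j\le1$. In both cases $[X_i,\mathcal M]\subseteq\mathcal M$. So $\mathcal M$ contains all brackets, and $j=n$.

It follows that $\dim\Delta^1\ge2$, and that the dimensions increase strictly until they reach $n$. Hence $\Delta^{n-1}=\mathbb R^n$. ∎

**Remark 4.5.** State constraints can create gaps even for controllable systems [2]. However, let $x\notin G$, and add a constraint $h(\pi)\le b$ with $h$ continuous. This may be a pointwise state constraint or a bound on $\int\ell$. For a continuous cost, the relaxed and original values satisfy
$$\underline v(b)\le v(b)\le\underline v(b')\qquad\text{for }b'<b.$$
Since $\underline v$ is monotone, there is no gap except for countably many $b$.

## 5. PROBLEMS WITH A FIXED HORIZON

Time-dependent and fixed-horizon problems are included above by making time a state variable. So assume that the first component of $f$ equals $1$, and put $\Pi_t:=\{x:x^1=t\}$. The set $G\cap\Pi_t$ is the gap set for the initial time $t$.

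**Theorem 5.1.** *Assume that the first component of $f$ equals $1$.*

*(i) Under the hypotheses of Theorem 4.2, $\dim(G\cap\Omega\cap\Pi_t)\le n-1-1/r$ for almost every $t$.*

*(ii) Suppose that $(H_r)$ holds at $x_0$, and that every $f_u$ is a linear combination, with constant coefficients, of the fields $X_i$ in Definition 2.4. Then there are a ball $D$ about $x_0$ and a number $\alpha>0$, both independent of $S$ and $\mathcal E$, such that*
$$\dim(G\cap D\cap\Pi_t)\le n-1-\alpha\qquad\text{for every }t.$$

Part (i) follows from Theorem 4.2(ii) and Eilenberg's inequality [12, Thm. 7.7].

For (ii) we use the notation of Section 3. Let $\theta\delta$ be the duration of $\mathcal W_r$ at $\mathbf t=\bar{\mathbf t}$, so that $\theta\le1$. On $[0,\theta\delta]$, any control produces an equation
$$\dot y=\sum_i a_i(s)X_i(y),\qquad\sum_i|a_i|\le A,\qquad\sum_ia_i=1,\tag{9}$$
for a fixed constant $A\ge1$.

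For measurable $a$ with $\sum|a_i|\le A$, let $\Phi_a$ be the flow map at time $\theta\delta$, and set
$$\|a\|_*:=\delta^{-1}\max_s\sum_i\Big|\int_0^sa_i\Big|.$$
Note that $\Psi_\delta$ is one of the maps $\Phi_a$.

**Proposition 5.2.** *There is $C_2$ such that, for small $\delta$ and for $x,x'\in x_0+B_{2\rho}$ with $d_\delta(x,x')<1$,*
$$d_\delta(\Phi_a(x),\Phi_{a'}(x'))\le C_2\big(d_\delta(x,x')+\|a-a'\|_*\big).$$

*Proof.* It suffices to prove this for the mollified fields, with $C_2$ independent of $\mu$. Let $x(\omega)$, $\omega\in[0,1]$, be a path from $x$ to $x'$. Put $a^\omega:=a+\omega(a'-a)$ and $z(\omega):=\Phi_{a^\omega}(x(\omega))$.

Fix $\omega$ and a covector $p$. Define $p(s)$, $h_I$ and $\mathcal N$ along the trajectory of $a^\omega$, as in Proposition 3.1. Then $\dot h_I=\delta^{-1}\sum_i a_i^\omega h_{iI}$. As before, this gives
$$m:=\max\mathcal N\le e^{AM}N_\delta(z(\omega),p).$$
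The variation formula reads
$$p\cdot\frac{dz}{d\omega}=p(0)\cdot\frac{dx}{d\omega}+\delta^{-1}\int_0^{\theta\delta}\sum_i(a_i'-a_i)h_i\,ds.$$
The first term is at most $m\,|dx/d\omega|_{\delta,x(\omega)}$. After an integration by parts, the second is at most $(1+AM)\,m\,\|a-a'\|_*$. Take the supremum over $N_\delta(z(\omega),p)\le1$, and integrate in $\omega$. ∎

*Proof of Theorem 5.1(ii).* Let $D=x_0+B_\rho$, fix $t$, and let $(\pi_j)$ be a dense sequence of processes. An isolated process has positive duration. So $G\cap D\cap\Pi_t$ is covered by countably many sets $H=H_{jk}$, defined as follows. A point $x\in D\cap\Pi_t$ belongs to $H$ if both of these conditions hold:

* there is a feasible process $\pi_x$ from $x$, of duration at least $1/k$, with $\|\pi_x-\pi_j\|<1/k$;
* no feasible $\mathcal E$-process from $x$ is at distance less than $2/k$ from $\pi_j$.

Let $\delta$ be small in terms of $k$. Let $a_x$ be the coefficient in (9) of the control of $\pi_x$. The part of $\pi_x$ after time $\theta\delta$ defines a feasible process from $\Phi_{a_x}(x)$, which is within $C\delta$ of $\pi_x$. By Proposition 4.1,
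$$x\in H,\quad x'\in D,\quad d_\delta(\Psi_\delta(x'),\Phi_{a_x}(x))<c\quad\Longrightarrow\quad x'\notin H.\tag{10}$$

Put $\lambda:=\min\{1,c/(4C_2)\}$ and
$$\mathcal A_\delta:=\{z\in\Pi_t:d_\delta(z,H)<\lambda\}.$$
By (1), these sets increase with $\delta$.

Rescale time by $\delta$ and apply Ascoli's theorem to the primitives. This shows that the coefficients in (9) have a $\lambda$-net $a^1,\dots,a^L$ for $\|\cdot\|_*$, with $L$ independent of $\delta$. Define
$$H_i:=\{x\in H:\|a_x-a^i\|_*<\lambda\},\qquad\mathcal A^i_\delta:=\{z\in\Pi_t:d_\delta(z,H_i)<\lambda\},\qquad\psi_i:=\Psi_\delta^{-1}\circ\Phi_{a^i}.$$
The sets $\mathcal A^i_\delta$ cover $\mathcal A_\delta$. Each $\psi_i$ is a $2$-bi-Lipschitz map of $\Pi_t$ onto itself.

Let $z\in\mathcal A_\delta^i$, and choose $x\in H_i$ with $d_\delta(z,x)<\lambda$. If $d_\delta(x',\psi_i(z))<\lambda$, then Proposition 5.2 gives
$$d_\delta(\Psi_\delta(x'),\Phi_{a_x}(x))\le d_\delta(\Psi_\delta(x'),\Phi_{a^i}(z))+d_\delta(\Phi_{a^i}(z),\Phi_{a_x}(x))\le3C_2\lambda<c.$$
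By (10), $x'\notin H$. Hence $\psi_i(z)\notin\mathcal A_\delta$.

On the other hand, Proposition 5.2 with $a'=0$ shows that every $\Phi_a$ moves points by at most $C_2A$ in $d_\delta$. So $d_\delta(\psi_i(z),H)<\Lambda\lambda$, where $\Lambda:=1+2C_2A/\lambda$. By (1), $\psi_i(z)\in\mathcal A_{\Lambda\delta}$.

We have shown that $\psi_i(\mathcal A^i_\delta)\subseteq\mathcal A_{\Lambda\delta}\setminus\mathcal A_\delta$. With Lebesgue measure taken in $\Pi_t$, this gives
$$|\mathcal A_\delta|\le2^nL\,\big(|\mathcal A_{\Lambda\delta}|-|\mathcal A_\delta|\big).$$
Iterating, $|\mathcal A_\delta|=O(\delta^\beta)$, where $\beta:=\log(1+2^{-n}L^{-1})/\log\Lambda$. By (1), $\mathcal A_\delta$ contains the Euclidean $\lambda\delta^r$-neighborhood of $H$ in $\Pi_t$. Hence $\dim H\le n-1-\beta/r$. ∎

## 6. EXAMPLES

**Example 6.1** (The exponent is optimal). *For each $r\ge2$ and $n=r+4$, there are a smooth system with six control values and a closed target with the following property. In an open set where $(H_r)$ holds, the minimum time problem has a gap, between ordinary and relaxed controls, on a set of dimension $n-1/r$.*

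*The system.* Use coordinates $(t,v,w,\xi,z_0,\dots,z_{r-1})$, and put
$$Y:=\partial_t+v^2\partial_w,\qquad P:=\partial_\xi,\qquad Q:=\sum_{j=0}^{r-1}\xi^j\partial_{z_j}.$$
The six fields are
$$Y\pm\partial_v,\qquad Y+\partial_w\pm P,\qquad Y+\partial_w\pm Q.$$
Their linear span contains $Y,\partial_v,\partial_w,P,Q$. The brackets ${\rm ad}_P^jQ$, $0\le j<r$, span the $z$-directions. So $(H_r)$ holds.

To make the fields bounded, cut off the coefficients $v^2$ and $\xi^j$ outside $\{|v|,|\xi|\le5\}$. The processes considered below never leave this region.

*A rough function.* For $a\in\mathbb R$ let
$$\zeta_a(z):=\sum_{j=0}^{r-1}\binom{r-1}{j}(-a)^{r-1-j}z_j .$$
Then $P\zeta_a=0$, $Q\zeta_a=(\xi-a)^{r-1}$ and $\partial_{z_{r-1}}\zeta_a=1$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. For $k\ge1$ and $e\in\{0,1\}$, set
$$A_{k,e}(\xi,z):=\sum_{j\equiv e\ ({\rm mod}\,2)}\psi(2^k\xi-j)\exp\big(i\,2^{rk}\zeta_{j2^{-k}}(z)\big).$$
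The summands have disjoint supports, and $|\xi-j2^{-k}|\le 2^{-k}$ on the $j$-th one. Therefore $|A_{k,e}|\le1$ and $|PA_{k,e}|+|QA_{k,e}|\le C2^k$.

For numbers $\omega_{k,e}$ in the unit disc of $\mathbb C$, define the continuous function
$$g:=c_1\sum_{k,e}k^{-2}2^{-k}\,{\rm Re}(\omega_{k,e}A_{k,e}).$$
We choose $c_1>0$ so small that every partial sum has derivatives along $P$ and $Q$ bounded by $\frac12$.

*The gap.* Take the target
$$S:=\{t=1,\ v=0,\ w\le g(\xi,z)\}\cup\{t=2\},$$
and consider the set of initial points
$$\Gamma:=\big\{0\le t<1,\ |v|<1-t,\ |\xi|<1,\ w=g(\xi,z)-|v|^3/3\big\}.$$

Start from a point of $\Gamma$ with $t=t_0$ and $v=v_0$. Drive $v$ to $0$ at unit speed, and then use the average of $Y+\partial_v$ and $Y-\partial_v$. This relaxed control reaches $S$ in time $1-t_0$.

Now consider any control that reaches $S$ in time $1-t_0$. Let $\nu(s)$ be the weight it gives to the last four fields. Along the trajectory, $w-g$ increases by at least $\int(v^2+\nu/2)$. This holds for the partial sums of $g$, and hence in the limit. So
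$$\int_0^{1-t_0}\big(v^2+\nu/2\big)\,ds\le|v_0|^3/3.$$
Since $|\dot v|\le1$, we have $\int_0^{|v_0|}v^2\,ds\ge|v_0|^3/3$. Hence $\nu=0$ almost everywhere, and $v=0$ on the interval $[|v_0|,1-t_0]$.

For an ordinary control, $\nu=0$ forces $|\dot v|=1$, which is a contradiction. So the ordinary minimum time on $\Gamma$ is $2-t_0$, while the relaxed one is $1-t_0$. In particular $\Gamma\subseteq G$.

*The dimension.* We use the standard energy method for random series. Let the $\omega_{k,e}$ be independent and uniformly distributed in the disc. Freeze $\xi,z_0,\dots,z_{r-2}$, and regard $g$ as a function $g_0$ of $\vartheta=z_{r-1}\in[0,2^{-r}]$.

Given $\vartheta\ne\vartheta'$, put $d:=|\vartheta-\vartheta'|$. Choose $k\geq1$ with $2^{-r}<2^{rk}d\le1$. Choose $e$ so that $\psi(2^k\xi-j)=1$ for some $j\equiv e$. Then
$$|A_{k,e}(\vartheta)-A_{k,e}(\vartheta')|\ge2^{-r-1}.$$
Condition on all coefficients other than $\omega_{k,e}$. We see that $g_0(\vartheta)-g_0(\vartheta')$ has a density bounded by $Ck^22^k\le C_\gamma d^{-\gamma}$, for any $\gamma>1/r$. Hence, for $1<\beta<2-\gamma$,
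$$\mathbb E\big[(d^2+|g_0(\vartheta)-g_0(\vartheta')|^2)^{-\beta/2}\big]\le Cd^{\,1-\beta-\gamma}.$$
The right-hand side is integrable in $(\vartheta,\vartheta')$.

By the energy criterion [12, Ch. 8] and Fubini's theorem, we can fix the coefficients so that the graph of $g_0$ has dimension at least $2-1/r$ for almost all values of the frozen variables.

The sections of $\Gamma$ by the $(z_{r-1},w)$-planes contain translates of these graphs. Eilenberg's inequality then gives
$$\dim\Gamma\ge n-1/r,\qquad\dim(\Gamma\cap\Pi_t)\ge n-1-1/r\quad\text{for all }t\in[0,1).$$
So the bounds in Theorems 4.2(ii) and 5.1(i) are attained. By the proof of Theorem 4.2(ii), the exponent in (7) cannot be improved either.

**Example 6.2** (No brackets). In $\mathbb R^4$, with coordinates $(t,v,w,z)$, keep only the two fields $Y\pm\partial_v$. Then $z$ is constant along trajectories, and the preceding argument applies to any continuous function $g(z)$.

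Choose $g$ with a graph of dimension $2$. Such a function is obtained by joining rescaled copies of the functions $g_0$ for $r=2,3,\dots$ Then $\dim G=4$. So, without a bracket condition, the gap set can have full dimension.

**Remark 6.3.** By Corollary 4.4 and Example 6.1, the supremum of $\dim G$ over smooth bracket-generating systems in $\mathbb R^n$, $n\ge6$, lies between $n-\frac1{n-4}$ and $n-\frac1{n-1}$. We have not determined it exactly.

We also do not know whether one can take $\alpha=1/r$ in Theorem 5.1(ii), whether the rate in Theorem 4.2(iii) is optimal, or whether the dimension bound improves for smooth targets.
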